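\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\err}{err}
\newcommand{\errt}{\overline{\mathrm{err}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\LS}{\mathrm{LS}}

\title{$S$-Divergence Networks under Uniform Label Noise:\\
Exact Excess Risk and Error Bounds Free of the Noise Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural classifiers are often protected against wrong labels by a bounded, non-symmetric loss. For $J$ classes and uniform noise of rate $\eta$, the standard guarantee for such a loss is an excess risk bound proportional to $\eta/(J-1-J\eta)$. Jana and Ghosh proved a bound of this form for rSDNet, the classifier trained with an $S$-divergence. It diverges as $\eta\uparrow1-1/J$ and does not improve with the network. We remove both defects using the fact that a network can rescale its logits. We first determine the worst-case excess risk exactly, for all tuning parameters and noise rates. We then bound the clean misclassification probability by a multiple of a noise-free approximation error, with a constant independent of $\eta$. If the network can saturate its logits, which takes one extra parameter, its error is within a factor $\kappa^*$ of the best in its class, for all $\eta$ and $J$. We compute the optimal $\kappa^*$ for three subfamilies; for generalized cross-entropy with exponent $0.7$ it is about $4.16$. Finally, we prove Bayes consistency uniformly in $\eta$, and finite-sample bounds with effective sample size $n(1-J\eta/(J-1))^2$.
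\end{abstract}

\noindent\textbf{Keywords:} Label noise; $S$-divergence; generalized cross-entropy; excess risk; misspecified networks.

\section{Introduction}

Large labelled datasets usually contain annotation errors, and a neural classifier has to be trained without knowing which labels are affected. A common remedy is to replace cross-entropy by a loss that limits the influence of each observation. One then needs to know how the classifier fitted to noisy labels performs on clean data.

The answer is complete for symmetric losses, whose risk minimizers are unchanged by uniform noise \citep{GKS}. The asymmetric losses of \citet{Zhou} also give exact tolerance when the model can fit the clean labels; see \citet{LP} and \citet{HM} for recent constructions. Many useful losses belong to neither class. For them, the usual result bounds the clean excess risk by $\eta/(J-1-J\eta)$ times the oscillation of the loss summed over labels. This was proved for generalized cross-entropy (GCE) by \citet{ZS}, for Jensen--Shannon losses by \citet{EA}, and for variation-bounded losses by \citet{Wang}. \citet[Theorem 3.4]{JG} proved it for rSDNet, whose two-parameter family of losses includes GCE, the density power divergence loss and the Brier score. Consistency of these classifiers was studied further by \citet{Maj}.

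A second line of work concerns misclassification. Uniform noise preserves the Bayes rule, so consistent methods remain consistent at each fixed $\eta<1-1/J$ \citep{Priebe}. Quantitative versions transfer an excess error from the noisy problem to the clean one \citep{CFS,Zhu}. For uniform noise, this transfer costs the factor $(1-J\eta/(J-1))^{-1}$. Both lines of work thus leave open whether the approximation error of a fixed network is amplified without bound as the noise increases.

In this work we show that, for rSDNet, it is not. Noise makes the cost of a wrong decision small. Once the logits are rescaled, it makes the cost of imperfect approximation equally small, and the two effects cancel. This gives error bounds free of $\eta$ (Theorem \ref{thm:free}). We also replace the bound of Jana and Ghosh by the exact worst case (Theorem \ref{thm:exact}).

The rescaling idea comes from \citet{MS}, who noted that uniform noise only rescales the linear least-squares classifier. No such identity holds for softmax networks, and we replace it by two-sided estimates. That robustness depends on the model as well as the loss was stressed by \citet{MNW}, in response to \citet{LS}. We use the calibration method of \citet{BJM} and the offset symmetrization of \citet{LRS}.

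Section \ref{sec:frame} fixes the framework, Section \ref{sec:theory} states the results, and Section \ref{sec:end} concludes. The proofs are in Appendix \ref{app}.

\section{The learning framework}\label{sec:frame}

\subsection{Model setup and notations}

Let $(X,Y)$ have an arbitrary distribution on $\mathcal X\times\{1,\dots,J\}$, $J\ge2$, with class probabilities $p^*(x)$. Write $\Delta_J$ for the simplex, $\Delta_J^\circ$ for its interior, $e_1,\dots,e_J$ for its vertices and $u$ for its centre. Norms of vectors are Euclidean, and $\sm$ is the softmax map. We identify an architecture with its set $\mathcal Z$ of measurable logit maps $z:\mathcal X\to\mathbb R^J$, and assume throughout:
\begin{itemize}
\item[(A1)] If $z\in\mathcal Z$ and $t\ge0$, then $tz\in\mathcal Z$.
\end{itemize}
Every network with an unconstrained affine output layer satisfies (A1), whatever its hidden layers. This includes all architectures in the experiments of \citet{JG}.

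Let $\delta_z(x)$ be the smallest index maximizing $z_j(x)$, and put
\[
\err(z)=P(\delta_z(X)\ne Y),\qquad
\errt(z)=P\Big(z_Y(X)\le\max_{k\ne Y}z_k(X)\Big)\ge\err(z).
\]
The observed label $\widetilde Y$ equals $Y$ with probability $1-\eta$ and is otherwise uniform on the other labels, independently of $X$ given $Y$. We take $0<\eta<1-1/J$. The law of $\widetilde Y$ given $Y=y$ is then
\[
q^y=\sigma e_y+(1-\sigma)u,\qquad \sigma=1-\frac{J\eta}{J-1}\in(0,1).
\]

\subsection{The rSDNet objective}

Set $A=1+\lambda(1-\beta)$, $B=\beta-\lambda(1-\beta)$ and $s=A+B=1+\beta$. We fix any admissible $(\beta,\lambda)$, meaning that $0\le\beta\le1$ and $A,B>0$. We use the normalized loss
\[
\ell(y,p)=\frac Bs\sum_{j=1}^Jp_j^s-p_y^B+\frac As .
\]
The loss in \citet{JG} is $s\ell/(AB)$ plus a constant. We have $\ell\le1$ and $\ell(y,e_k)=1$ for $k\ne y$. By the weighted AM--GM inequality, $\ell(y,p)\ge0$, with equality only at $p=e_y$. The choice $\beta=0$ gives the GCE loss $1-p_y^B$, while $\lambda=0$ gives the density power divergence loss and $\beta=1$ gives $\|p-e_y\|^2/2$. Define
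\[
R(z)=E\,\ell(Y,\sm z(X)),\qquad R^\eta(z)=E\,\ell(\widetilde Y,\sm z(X)),\qquad R^*=\inf_{\mathcal Z}R .
\]
Statements about $z^\eta$ refer to any minimizer of $R^\eta$ over $\mathcal Z$. Approximate minimizers are covered by Remark \ref{rem:approx}.

For $q,p\in\Delta_J$, let $r(q,p)=\sum_jq_j\ell(j,p)$ and $D(q,p)=r(q,p)-\min_{p'}r(q,p')$. Two constants will recur:
\[
\gamma=\begin{cases}A,&A\le1,\\1-B,&A>1,\end{cases}
\qquad\qquad c_0=\frac{\gamma B}{200\,J^{B}} .
\]
Note that $0<\gamma\le1$ and $B<2$.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{The conditional risk}

The minimizer of $r(q,\cdot)$ has no closed form in general, and $r(q,\cdot)$ need not be convex when $B>1$. The following lemma, proved in Appendix \ref{app:lem}, controls it in all cases.

\begin{lemma}\label{lem}
For $q\in\Delta_J^\circ$, the function $r(q,\cdot)$ has a unique minimizer $v=v(q)$. It lies in $\Delta_J^\circ$, is continuously differentiable in $q$, and has its coordinates in the same order as those of $q$. Moreover:
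\begin{itemize}
\item[(a)] If $q_y>q_k$ and $p_y\le p_k$, then
\[
D(q,p)\ge\frac{\gamma\min(1,B)}{100}\,(q_y-q_k)(v_y^B-v_k^B).
\]
If also $q_y=\max_jq_j$, then $D(q,p)\ge c_0(q_y-q_k)^2$.
\item[(b)] $D(q,\sm(\log v+w))\le3\|w\|^2$ for all $w\in\mathbb R^J$.
\item[(c)] $\sum_jq_j\{\ell(j,p)-\ell(j,v)\}^2\le(5/\gamma)D(q,p)$ for all $p\in\Delta_J$.
\end{itemize}
\end{lemma}

Since $v$ is never a vertex, no loss in this family is asymmetric in the sense of \citet{Zhou}.

\subsection{The exact excess risk under uniform label noise}

Let
\[
\ell_0=\frac BsJ^{-\beta}-J^{-B}+\frac As,\qquad \ell_1=1-\frac1J .
\]
These are the loss of the uniform prediction and the risk of a one-hot prediction on uniformly random labels. In our normalization, the theorem of Jana and Ghosh reads
\[
R(z^\eta)-R^*\le M_\eta:=\frac{\eta}{\ell_1-\eta}\Big\{\frac Bs(1-J^{-\beta})+|J^{-B}-J^{-1}|\Big\}.
\]

\begin{theorem}[Exact worst case]\label{thm:exact}
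We have
\[
0\le R(z^\eta)-R^*\le W_\eta:=
\begin{cases}
\dfrac{\eta(\ell_1-\ell_0)}{\ell_1-\eta},&\eta\le\ell_0,\\[2mm]
\ell_0,&\eta\ge\ell_0 .
\end{cases}
\]
For every $(\beta,\lambda,J,\eta)$, the supremum of the excess risk over all distributions and all $\mathcal Z$ satisfying (A1) equals $W_\eta$.
\end{theorem}

The proof is in Appendix \ref{app:exact}. Dropping the absolute value in $M_\eta$ turns the braces into $\ell_1-\ell_0$. Hence $W_\eta<M_\eta$ if $B>1$ or $\eta>\ell_0$, and the earlier bound is optimal otherwise. In particular the excess risk does not diverge. Any further gain must take the quality of the network into account.

\subsection{Tolerance that does not depend on the noise rate}

We measure that quality in two ways, neither involving $\eta$. Let $\mathcal H$ be the set of rules $h:\mathcal X\to\{1,\dots,J\}$ for which $x\mapsto e_{h(x)}$ is the pointwise limit of a sequence in $\mathcal Z$. Put
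\[
\LS=\inf_{z\in\mathcal Z}E\|z(X)-e_Y\|^2,\qquad \opt=\inf_{h\in\mathcal H}P(h(X)\ne Y),
\]
with $\inf\emptyset=\infty$. Thus $\LS$ is the least-squares error of the same network on clean labels. The cost of a confident mistake, the cost of the cheapest mistake, and their ratio are
\[
\Gamma=D(q^1,v(q^2)),\qquad \Lambda=\min_{p:\,p_1\le p_2}D(q^1,p),\qquad \kappa_{\eta,J}=\Gamma/\Lambda .
\]
Let $\kappa^*$ be the supremum of $\kappa_{\eta,J}$ over all $J\ge2$ and $0<\eta<1-1/J$.

\begin{theorem}[Bounds free of the noise rate]\label{thm:free}
Let $K=5200\,J^{2+B}/(\gamma^3B)$. For every distribution, every $\mathcal Z$ satisfying (A1) and every $0<\eta<1-1/J$,
\begin{equation}\label{eq:main}
\errt(z^\eta)\le\min\{K\cdot\LS,\ \kappa_{\eta,J}\cdot\opt\}.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $\kappa^*\le100/\{\gamma\min(1,B)\}$. For each $\eta$ and $J$, no smaller constant can replace $\kappa_{\eta,J}$ in \eqref{eq:main}.
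\item[(ii)] If $\beta=0$, or $\lambda=0$, or $\lambda=-1$, then
\[
\kappa^*=\max\Big\{4,\ \frac{\alpha}{1-2^{1-\alpha}}\Big\},\qquad \alpha=\frac{1+\beta}{A}.
\]
\item[(iii)] $\limsup_{\eta\uparrow1-1/J}\errt(z^\eta)\le2\,\LS$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:free}. We have not optimized $K$. Part (iii) shows that it can be replaced by $2$ in the very limit in which $M_\eta$ diverges.

Call $\mathcal Z$ \emph{saturated} if $\delta_z\in\mathcal H$ for all $z\in\mathcal Z$.

\begin{example}\label{ex}
Let $\mathcal Z'$ be any network with an affine output layer. For $z'\in\mathcal Z'$ put $w_j=Nz'_j-j\sqrt N$, so that $w\in\mathcal Z'$. As $N\to\infty$, both
\[
\sm(w)_j\qquad\text{and}\qquad\Big(1-\sum_{k\ne j}(w_k-w_j)_+\Big)_+
\]
converge pointwise to the indicator of $\{\delta_{z'}=j\}$. The first limit shows that $\mathcal Z=\{t\sm(z'):t\ge0,\ z'\in\mathcal Z'\}$ is saturated. It has one more parameter than $\mathcal Z'$ and the same decision rules. (This parameter resembles the trainable noise layer of \citet{Sukh}.) The second limit concerns ordinary networks. If two ReLU layers of widths $J(J-1)$ and $J$ are inserted before the output layer of $\mathcal Z'$, the enlarged network has $\opt\le\inf_{\mathcal Z'}\err$. \qed
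\end{example}

The next corollary returns to the excess risk. It allows a change of temperature, which alters no decision.

\begin{corollary}\label{cor}
We always have $\inf_{t>0}R(tz^\eta)-R^*\le\min\{W_\eta,K\cdot\LS\}$. If $\mathcal Z$ is saturated, then
\[
\err(z^\eta)\le\kappa^*\inf_{\mathcal Z}\err,\qquad
\inf_{t>0}R(tz^\eta)-R^*\le\min\{W_\eta,\ ((\kappa^*)^2-1)R^*\}.
\]
\end{corollary}

Thus a saturated network with $R^*=0$ classifies perfectly at every noise level, although its loss is neither symmetric nor asymmetric. Table \ref{tab} evaluates the formulas.

\begin{table}[ht]
\centering
\caption{$M_\eta$ and $W_\eta$ at $J=10$, $\eta=0.8$, and the factor $\kappa^*$, which is valid for all $J$ and $\eta$.}\label{tab}
\begin{tabular}{l|ccccc}
\hline
$(\beta,\lambda)$&$(0,-0.5)$&$(0,-0.7)$&$(0.1,-1)$&$(0.5,-1)$&$(1,0)$\\ \hline
$M_\eta$&1.73&0.80&1.50&3.65&3.60\\
$W_\eta$&0.68&0.80&0.71&0.44&0.45\\
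$\kappa^*$&4&4.16&11.01&4&4\\ \hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:nec}
Saturation cannot be dropped from the second assertion of Corollary \ref{cor}. For every $\eta>\ell_0$ there are models satisfying (A1) with $R^*=\inf_{\mathcal Z}\err=0$ and $\err(z^\eta)$ arbitrarily close to $1-1/J$; see Appendix \ref{app:exact}.
\end{remark}

\begin{remark}\label{rem:approx}
For an arbitrary $z\in\mathcal Z$, the bound \eqref{eq:main} holds with the additional term $\{R^\eta(z)-\inf_{\mathcal Z}R^\eta\}/(c_0\sigma^2)$. This follows from \eqref{eq:key} below.
\end{remark}

\subsection{Bayes consistency uniformly in the noise rate}

When the Bayes error $\err_B$ is large, an additive bound is more informative than a multiplicative one. For $\pi\in\Delta_J$ define
\[
\zeta_\sigma(\pi)=\frac1\sigma\log\{J\,v(\sigma\pi+(1-\sigma)u)\},\qquad
\mathcal A_\sigma=\inf_{z\in\mathcal Z}E\|z(X)-\zeta_\sigma(p^*(X))\|^2 .
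\]

\begin{theorem}\label{thm:bayes}
We have $\err(z^\eta)-\err_B\le(3\mathcal A_\sigma/c_0)^{1/2}$, and the maps $\zeta_\sigma$, $0<\sigma\le1/2$, are uniformly bounded and uniformly Lipschitz. Further, let $\mathcal Z_1\subset\mathcal Z_2\subset\cdots$ satisfy (A1), and suppose their union approximates every bounded measurable map $\mathcal X\to\mathbb R^J$ in $L^2(P_X)$. Then the minimizers $z_N^\eta$ over $\mathcal Z_N$ satisfy
\[
\lim_{N\to\infty}\ \sup_{0<\eta<1-1/J}\{\err(z_N^\eta)-\err_B\}=0 .
\]
\end{theorem}

See Appendix \ref{app:bayes} for the proof. One-hidden-layer networks with a bounded nonconstant activation are dense in $L^2(\mu)$ for every finite measure $\mu$ on Euclidean space \citep{Hornik}. A ramp is a difference of two ReLUs, so the hypothesis holds for ReLU networks of growing width. For a given distribution and accuracy, a single width therefore suffices at all noise levels.

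\subsection{Finite-sample guarantees}

Let $\widehat z\in\mathcal Z$ minimize $n^{-1}\sum_i\ell(\widetilde Y_i,\sm z(X_i))$ to within $1/n$, for $n\ge2$ independent noisy observations. The value of $\eta$ is not used. Suppose that each class $\{z_j-z_k:z\in\mathcal Z\}$ has pseudo-dimension at most $d\ge1$. For ReLU networks with $m$ weights and $L$ layers one can take $d=O(mL\log m)$ \citep{BHLM}. As usual, $\widehat z$ and the suprema below are assumed measurable.

\begin{theorem}\label{thm:sample}
There is a constant $C$, depending only on $(\beta,\lambda,J)$, such that
\begin{align*}
E\,\errt(\widehat z)&\le2\min\{K\cdot\LS,\ \kappa^*\cdot\opt\}+C\,\frac{d\log n}{n\sigma^2},\\
E\{\err(\widehat z)-\err_B\}^2&\le C\Big(\mathcal A_\sigma+\frac{d\log n}{n\sigma^2}\Big).
\end{align*}
\end{theorem}

The proof is in Appendix \ref{app:sample}. In the first bound the noise enters only through $n\sigma^2$. This dependence is unavoidable: learning a binary class of VC dimension $d$ to error $\epsilon$ under this noise requires of order $d/(\epsilon\sigma^2)$ observations \citep{Simon}.

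\section{Concluding remarks}\label{sec:end}

We have found the exact worst-case excess risk of rSDNet under uniform label noise, and bounded its clean error by approximation errors that the noise does not amplify. Under these guarantees, heavier noise calls for more data but not for a larger network. The results concern global or near-global minimizers and do not address whether gradient methods find them. The best constant $K$, the exact value of $\kappa^*$ outside the three subfamilies, and the case of non-uniform noise are not settled here.

\appendix
\section{Proofs of the results}\label{app}

\subsection{Proof of Lemma \ref{lem}}\label{app:lem}

\emph{The minimizer.} Let $v$ be a minimizer and suppose $v_j=0$. If $B<1$, moving mass $\epsilon$ to coordinate $j$ changes $r$ by $-q_j\epsilon^B+O(\epsilon)<0$. If $B\ge1$, then $A\le1<s$, so $\sum_kv_k^A\ge1>\sum_{k:v_k>0}q_k$ and some $k$ has $v_k^A>q_k$. Moving mass $\epsilon$ from $k$ to $j$ changes $r$ by at most $-Bv_k^{B-1}(v_k^A-q_k)\epsilon+o(\epsilon)<0$. Hence $v$ is interior.

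The Lagrange conditions give a number $\nu$ with
\begin{equation}\label{eq:lag}
q_j=\varphi(v_j)\quad\text{for all }j,\qquad \varphi(t)=t^A-\nu t^{1-B}.
\end{equation}
Summing over $j$ shows that $\nu\ge0$ if $A\le1$, and $\nu=0$ if $A=1$. The ratio $\varphi(t)/t^\gamma$ equals $1-\nu t^{-\beta}$ if $A\le1$ and $t^\beta-\nu$ otherwise. It is nondecreasing in both cases, so
\begin{equation}\label{eq:mono}
\varphi(t)\ge q_j(t/v_j)^\gamma\ \ (t\ge v_j),\qquad \varphi(t)\le q_j(t/v_j)^\gamma\ \ (t\le v_j).
\end{equation}
Since $\sum_j(p_j-v_j)=0$, direct integration gives
\begin{equation}\label{eq:dec}
r(q,p)-r(q,v)=\sum_jD_j(p_j),\qquad D_j(x)=\int_{v_j}^xBt^{B-1}\{\varphi(t)-q_j\}\,dt .
\end{equation}
By \eqref{eq:mono}, $D_j(x)$ increases strictly as $x$ moves away from $v_j$. Thus any solution of \eqref{eq:lag} in $\Delta_J^\circ$ is the unique minimizer. The assertion about order also follows from \eqref{eq:lag} and \eqref{eq:mono}.

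Put $g_j(h)=D_j(v_je^h)$. Using $\nu v_j=v_j^s-q_jv_j^B$, we get $g_j'(h)=h\,\omega_j(h)$, where
\begin{equation}\label{eq:omega}
\frac{\omega_j(h)}B=
\begin{cases}
v_j^s\int_1^se^{ah}\,da+q_jv_j^B\int_B^1e^{ah}\,da,&B\le1,\\[1mm]
v_j^s\int_B^se^{ah}\,da+\nu v_j\int_1^Be^{ah}\,da,&B>1 .
\end{cases}
\end{equation}
In the second case $A<1$, so $\nu\ge0$. In both cases $\omega_j>0$ and $0\le(\log\omega_j)'\le2$. The Hessian of $r(q,\cdot)$ at $v$ is diagonal with positive entries $\omega_j(0)/v_j^2$. The implicit function theorem, applied to the Lagrange system, shows that $v(q)$ is continuously differentiable.

\emph{Part (a).} Put $\tau=\log(v_y/v_k)$, $\xi=\min(1,\tau)$ and $G=g_k'(\tau)=Bv_y^B(q_y-q_k)$.

Suppose first that $p_y\ge v_ye^{-\xi/2}$. Then $\log(p_k/v_k)\ge\tau-\xi/2$. For $0\le x\le\xi$,
\[
g_k'(\tau-x)\ge G(1-x/\tau)e^{-2x}\ge Ge^{-2}(1-x/\xi).
\]
Integrating over $[\xi/2,\xi]$ gives $D_k(p_k)\ge G\xi e^{-2}/8$.

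Suppose next that $p_y<v_ye^{-\xi/2}$. We have $q_y-\varphi(v_ye^{-\xi})\ge(1-e^{-\gamma})(q_y-q_k)$, by \eqref{eq:lag} if $\xi=\tau$ and by \eqref{eq:mono} if $\xi=1$. As $\omega_y$ is nondecreasing, for $0\le x\le\xi$,
\[
|g_y'(-x)|\ge(x/\xi)|g_y'(-\xi)|\ge(x/\xi)\,Ge^{-2}(1-e^{-\gamma}).
\]
Integrating over $[0,\xi/2]$ gives $D_y(p_y)\ge G\xi e^{-2}(1-e^{-\gamma})/8$.

Now $1-e^{-\gamma}\ge(1-e^{-1})\gamma$ and $e^{-2}(1-e^{-1})/8>1/100$. In both cases, therefore, $D(q,p)\ge\gamma G\xi/100$. The first claim follows from
\[
(q_y-q_k)(v_y^B-v_k^B)=G(1-e^{-B\tau})/B\le G\xi/\min(1,B).
\]
On $[v_k,v_y]$ we have $0<\varphi\le1$, so $t\varphi'(t)=\beta t^A+(1-B)\varphi(t)\le2$. Hence $\xi\ge(q_y-q_k)/2$. If $q_y$ is maximal, then $v_y\ge1/J$, and the second claim follows.

\emph{Part (b).} Let $p(t)=\sm(\log v+tw)$, and let $\bar w$ and $V(t)$ be the mean and variance of the entries of $w$ under $p(t)$. For $a>0$,
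\[
(p_j^a)''=a\,p_j^a\{a(w_j-\bar w)^2-V\}.
\]
Dropping negative terms and using $p_j^s\le p_j$ gives $\frac{d^2}{dt^2}r(q,p(t))\le B(s+1)V\le6V$. The first derivative vanishes at $t=0$, so
\begin{equation}\label{eq:var}
D(q,p(1))\le3\max_{0\le t\le1}V(t)\le3\|w\|^2 .
\end{equation}

\emph{Part (c).} Let $c=\gamma/2\le\min(1,\gamma/B)$. For $0<t\le1$, \eqref{eq:mono} gives
\[
|\varphi(t)-q_j|\ge q_j|(t/v_j)^{Bc}-1|\ge q_j|t^{Bc}-v_j^{Bc}|\ge c\,q_j|t^B-v_j^B| .
\]
Hence $D_j(p_j)\ge\gamma q_j(p_j^B-v_j^B)^2/4$. For $j$ drawn from $q$, the variable $\ell(j,p)-\ell(j,v)$ has mean $D(q,p)\in[0,1]$. Its variance is at most $\sum_jq_j(p_j^B-v_j^B)^2\le4D(q,p)/\gamma$. Adding the squared mean proves (c). \qed

\subsection{Proof of Theorem \ref{thm:exact} and Remark \ref{rem:nec}}\label{app:exact}

\emph{Upper bound.} Uniqueness and symmetry give $v(u)=u$. Hence $r(u,p)\ge\ell_0$, and $\ell_0<r(u,e_1)=\ell_1$. Also
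\[
r(u,p)-\ell_1=\sum_j\Big\{\frac1J(p_j-p_j^B)-\frac Bs(p_j-p_j^s)\Big\}\le0 .
\]
This is clear for $B\le1$. For $B>1$ it follows from $B/s>1/2\ge1/J$ and $p_j-p_j^s\ge p_j-p_j^B\ge0$. Since $R^\eta(z)=\sigma R(z)+(1-\sigma)E\,r(u,\sm z(X))$ and $0\in\mathcal Z$, we obtain
\[
\sigma R(z^\eta)+(1-\sigma)\ell_0\le R^\eta(z^\eta)\le\min\{\sigma R^*+(1-\sigma)\ell_1,\ \ell_0\}.
\]
Thus the excess risk is at most $\min\{\frac{1-\sigma}\sigma(\ell_1-\ell_0),\ell_0\}$. This equals $W_\eta$, because $(1-\sigma)\ell_1=\eta$.

\emph{Lower bound.} Let $I$ be uniform on the labels and let $S$ be independent and uniform on $[0,N]$. Take $X=e^{-S}e_I$, $\mathcal Z=\{x\mapsto\theta x:\theta\ge0\}$, and
\[
p^*(X)=ae_I+(1-a)u,\qquad 0<a<a_0:=\min\{1,(\ell_1-\ell_0)/(\sigma\ell_1)\}.
\]
The function $\rho_b(t)=r(be_1+(1-b)u,\sm(te_1))$ is continuous, with $\rho_b(0)=\ell_0$ and $\rho_b(\infty)=(1-b)\ell_1$. The clean and noisy risks are $E\rho_b(\theta e^{-S})$ with $b=a$ and $b=\sigma a$ respectively. The probability that $\theta e^{-S}$ lies in a given compact subset of $(0,\infty)$ is $O(1/N)$, uniformly in $\theta$. Hence, uniformly in $\theta$ as $N\to\infty$,
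\begin{equation}\label{eq:scales}
E\rho_b(\theta e^{-S})=\ell_0+\{(1-b)\ell_1-\ell_0\}\,P(\theta e^{-S}>1)+o(1).
\end{equation}
For $b=\sigma a$ the term in braces is positive. The noisy risk is then larger at $\theta=\infty$ than at $0$, so a minimizer exists. By \eqref{eq:scales}, it satisfies $P(\theta e^{-S}>1)\to0$, and its clean risk tends to $\ell_0$. On the other hand $R^*\le(1-a)\ell_1$. The excess risk is therefore at least $\ell_0-(1-a)\ell_1-o(1)$, which approaches $W_\eta$ as $N\to\infty$ and then $a\uparrow a_0$. The infimum $R^*$ is also attained here, since $\rho_a$ is eventually increasing by \eqref{eq:dec}.

\emph{Remark \ref{rem:nec}.} Let $\eta>\ell_0$ and take $a=1$, so that $R^*=\inf\err=0$. Add a feature $I'$ with conditional law $\epsilon e_Y+(1-\epsilon)u$, and add the ray $\{te_{I'}:t\ge0\}$ to $\mathcal Z$. On the old ray, $R^\eta\ge\ell_0-o(1)$ by \eqref{eq:scales}. On the new ray, its minimum is $\min_t\rho_{\sigma\epsilon}(t)<\ell_0$ by Lemma \ref{lem}. For large $N$ the minimizer thus predicts $I'$, and its error is $(1-\epsilon)\ell_1$. \qed

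\subsection{Proof of Theorem \ref{thm:free} and Corollary \ref{cor}}\label{app:free}

By symmetry, $v(q^y)=\sm(\tau e_y)$ for some $\tau=\tau(\sigma)>0$, which is continuous in $\sigma$. As $\sigma\to0$ we have $\tau\to0$. As $\sigma\to1$ we have $\tau\to\infty$, because $(1-\eta)\ell(y,v(q^y))\le r(q^y,e_y)=\eta$. With $v=v(q^1)$, direct calculation and Lemma \ref{lem}(a) give
\begin{equation}\label{eq:GL}
\Gamma=\sigma(v_1^B-v_2^B),\qquad \Lambda\ge\frac{\gamma\min(1,B)}{100}\,\Gamma,\qquad \Lambda\ge c_0\sigma^2 .
\end{equation}
The functional $\mathcal D(z)=E\,D(q^Y,\sm z(X))$ differs from $R^\eta(z)$ by a constant. Its integrand is nonnegative, and is at least $\Lambda$ on the event defining $\errt(z)$. Therefore
\begin{equation}\label{eq:key}
\Lambda\,\errt(z)\le\mathcal D(z)=\inf_{\mathcal Z}\mathcal D+R^\eta(z)-\inf_{\mathcal Z}R^\eta .
\end{equation}

\emph{Proof of \eqref{eq:main}.} It suffices to show that
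\begin{equation}\label{eq:inf}
\inf_{\mathcal Z}\mathcal D\le\Lambda\min\{K\cdot\LS,\ \kappa_{\eta,J}\cdot\opt\}.
\end{equation}
For $h\in\mathcal H$, (A1) and bounded convergence give $\inf\mathcal D\le\mathcal D(\tau e_h)=\Gamma\,P(h(X)\ne Y)$. This is the second bound. For the first, we claim that
\begin{equation}\label{eq:ls}
D\big(q^y,\sm(\tau e_y+\tau w)\big)\le26J^2\gamma^{-2}\sigma^2\|w\|^2\qquad(w\in\mathbb R^J).
\end{equation}
If $\sigma\le1/2$, then \eqref{eq:mono} gives $\gamma\tau\le\log\{1+J\sigma/(1-\sigma)\}\le2J\sigma$, and the claim follows from Lemma \ref{lem}(b).

If $\sigma>1/2$, it is enough to bound the left side by $13J\|w\|^2$. For $\|w\|>1/3$ this holds because $D\le1$. For $\|w\|\le1/3$ we have $|w_j-w_y|\le\sqrt2\|w\|\le1/2$. Along the path $p(t)=\sm(\tau e_y+t\tau w)$, $0\le t\le1$, it follows that $1-p_y(t)\le Je^{-\tau/2}$. The variance in \eqref{eq:var} then satisfies
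\[
3V(t)\le3\tau^2\sum_jp_j(t)(w_j-w_y)^2\le6J\tau^2e^{-\tau/2}\|w\|^2\le96e^{-2}J\|w\|^2\le13J\|w\|^2 .
\]
This proves \eqref{eq:ls}. For $z\in\mathcal Z$, apply it with $w=z(X)-e_Y$. Since $\Lambda\ge c_0\sigma^2$, we get $\mathcal D(\tau z)\le\Lambda K\,E\|z(X)-e_Y\|^2$. As $\tau z\in\mathcal Z$, \eqref{eq:inf} follows.

\emph{Part (i).} The bound on $\kappa^*$ is contained in \eqref{eq:GL}. Given $0<\kappa'<\kappa_{\eta,J}$, choose $p'\in\Delta_J^\circ$ with $p'_1<p'_2$ and $\kappa'D(q^1,p')<\Gamma$. Let $Y\equiv1$, and let $X$ take the values $0,1,2$ with probabilities $1-\epsilon-\kappa'\epsilon$, $\epsilon$, $\kappa'\epsilon$. Let $\mathcal Z$ consist of the nonnegative multiples of the two maps whose values at these points are
\[
z'=(e_1,e_2,e_1),\qquad z''=(\tau e_1,\tau e_1,\log p').
\]
Then $\opt\le\epsilon$ and $\mathcal D(z'')=\kappa'\epsilon D(q^1,p')$. Further,
\[
\inf_t\mathcal D(tz')=\inf_t\{(1-\epsilon)D(q^1,\sm(te_1))+\epsilon D(q^1,\sm(te_2))\}=\epsilon(\Gamma+o(1))
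\]
as $\epsilon\to0$, because the first term forces the minimizing $t$ to tend to $\tau$. At $t=0$ and as $t\to\infty$, $\mathcal D(tz'')$ is bounded away from zero uniformly in small $\epsilon$. Hence, for small $\epsilon$, a minimizer exists and is a positive multiple of $z''$. Its error is $\kappa'\epsilon\ge\kappa'\opt$.

\emph{Part (ii).} In each of the three cases, $\varphi(t)$ equals $Ct^A$ plus a constant, with $C>0$. Indeed $1-B=A$ if $\beta=0$, $\nu=0$ if $\lambda=0$, and $B=1$ if $\lambda=-1$. So \eqref{eq:dec} becomes
\begin{equation}\label{eq:power}
D_j(x)=C\Big(\frac Bsx^s-v_j^Ax^B+\frac Asv_j^s\Big).
\end{equation}
Put $a=v_1^A$, $b=v_2^A$ and $m=(a+b)/2$. Then $\Gamma=C(a-b)(a^{\alpha-1}-b^{\alpha-1})$. If $p_1\le p_2$, then $ap_1^B+bp_2^B\le m(p_1^B+p_2^B)$. Also $\min_{x\ge0}(Bx^s/s-mx^B)=-m^\alpha/\alpha$. Hence
\[
\Lambda\ge\Lambda':=\frac C\alpha(a^\alpha+b^\alpha-2m^\alpha),
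\]
and $D_1(p_1)+D_2(p_2)=\Lambda'$ at $p_1=p_2=m^{1/A}$.

Now fix $\tau$, which can take any positive value for every $J$, and let $J\to\infty$. Take these $p_1,p_2$ and share the remaining mass equally. Then $p_j/v_j=1+O(1/J)$ for $j\ge3$, so \eqref{eq:power} gives $\sum_{j\ge3}D_j(p_j)=O(Cv_2^s/J)$. Since $\Lambda'$ is a fixed positive multiple of $Cv_2^s$, we get $\Lambda/\Lambda'\to1$. The ratio $\Gamma/\Lambda'$ depends only on $t=(a-b)/(a+b)$, and we conclude that
\[
\kappa^*=\sup_{0<t<1}\frac{2tf'(t)}{f(t)},\qquad f(t)=(1+t)^\alpha+(1-t)^\alpha-2 .
\]
The limits of this ratio at $0$ and $1$ are $4$ and $\alpha/(1-2^{1-\alpha})$. It remains to show that the supremum is one of them.
\begin{itemize}
\item If $1<\alpha<2$, the Taylor coefficients of $f$ are nonnegative, so $tf'/f$ is nondecreasing.
\item If $2\le\alpha\le3$, then $f'$ is concave with $f'(0)=0$, so $f(t)\ge tf'(t)/2$.
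\item If $\alpha>3$, put $x=(1-t)/(1+t)$. Then
\[
\frac{tf'''(t)}{f''(t)}=(\alpha-2)\,\frac t{1+t}\cdot\frac{1-x^{\alpha-3}}{1+x^{\alpha-2}}
\]
increases with $t$. Recall that $F/H$ increases whenever $F(0)=H(0)=0$, $H'>0$ and $F'/H'$ increases. Applying this to $(tf'',f')$ and then to $(tf',f)$ shows that $tf'/f$ increases.
\end{itemize}

\emph{Part (iii).} As $\sigma\to0$, we have $q^1\to u$ and $v\to u$. By \eqref{eq:omega} there is $\omega_0>0$ such that $g_j(h)=(\omega_0/2+o(1))h^2$ for all $j$, uniformly over $h=O(\tau)$. Write $h_j=\log(p_j/v_j)$. The condition $p_1\le p_2$ means $h_2-h_1\ge\tau$. Since $g_j$ increases away from zero,
\[
\Lambda\ge\min_{0\le x\le\tau}\{g_1(x-\tau)+g_2(x)\}=(\omega_0/4+o(1))\tau^2 .
\]
For fixed $w$ and $p=\sm(\tau e_1+\tau w)$, we have $h_j=\tau(w_j-J^{-1}\sum_kw_k)+o(\tau)$. Hence $\lim D(q^1,p)/\tau^2\le\omega_0\|w\|^2/2$, and likewise for every label. By Lemma \ref{lem}(b) this ratio is at most $3\|w\|^2$. Dominated convergence gives $\limsup\mathcal D(\tau z)/\Lambda\le2E\|z(X)-e_Y\|^2$ whenever the right side is finite. Now use \eqref{eq:key}.

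\emph{Corollary \ref{cor}.} Bounded convergence gives $\lim_{t\to\infty}R(tz)\le\errt(z)$. With Theorem \ref{thm:exact} and \eqref{eq:main}, this proves the first claim. If $\mathcal Z$ is saturated, then $\opt\le\inf_{\mathcal Z}\err$, which proves the second. If $p_y\le p_k$ for some $k\ne y$, then $r(q^y,p)\ge\Lambda\ge\Gamma/\kappa^*$ for every $\sigma$. Letting $\sigma\to1$, so that $\Gamma\to1$, gives $\ell(y,p)\ge1/\kappa^*$. Thus $\inf_{\mathcal Z}\err\le\kappa^*R^*$, and the last claim follows. \qed

\subsection{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}

Let $q(x)=\sigma p^*(x)+(1-\sigma)u$ and $\mathcal D'(z)=E\,D(q(X),\sm z(X))$. Again $\mathcal D'-R^\eta$ is constant. Apply Lemma \ref{lem}(a) with $y$ a Bayes label and $k=\delta_z(x)$, followed by Jensen's inequality. Apply Lemma \ref{lem}(b) to the logits $\sigma z$. These two steps give
\begin{equation}\label{eq:bayes}
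c_0\sigma^2\{\err(z)-\err_B\}^2\le\mathcal D'(z),\qquad \inf_{\mathcal Z}\mathcal D'\le3\sigma^2\mathcal A_\sigma ,
\end{equation}
which proves the inequality.

The map $\log v$ is continuously differentiable, hence Lipschitz on the compact convex set $\{q\in\Delta_J:\min_jq_j\ge1/(2J)\}$. Each $\zeta_\sigma$ with $\sigma\le1/2$ inherits its Lipschitz constant, and $\zeta_\sigma(u)=0$.

For the last claim, let $a_N(\sigma)=\inf_{\mathcal Z_N}\mathcal D'$. We must show that $a_N(\sigma)/\sigma^2\to0$ uniformly in $\sigma$. By the Arzel\`a--Ascoli theorem, $\{\zeta_\sigma\circ p^*:\sigma\le1/2\}$ is totally bounded in $L^2(P_X)$. Approximating a finite net of this set and using \eqref{eq:bayes} settles $\sigma\le1/2$. On $[1/2,1)$, $a_N\to0$ pointwise, because each $\zeta_\sigma$ is bounded. Each $a_N$ is $2$-Lipschitz in $\sigma$, because $0\le\ell\le1$. So the convergence is uniform there too. \qed

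\subsection{Proof of Theorem \ref{thm:sample}}\label{app:sample}

Constants in this proof depend only on $(\beta,\lambda,J)$. Let $P$ and $P_n$ denote the true and empirical expectations over $(X,Y,\widetilde Y)$. Let $Q$ be either $q^Y$ or $q(X)$, the conditional law of $\widetilde Y$ given $(X,Y)$ or given $X$. Put
\[
f_z=\ell(\widetilde Y,\sm z(X))-\ell(\widetilde Y,v(Q)).
\]
Then $|f_z|\le1$, and $Pf_z$ equals $\mathcal D(z)$ or $\mathcal D'(z)$ respectively. Lemma \ref{lem}(c) gives $Pf_z^2\le b\,Pf_z$ with $b=5/\gamma$. By the definition of $\widehat z$,
\begin{equation}\label{eq:erm}
E\,Pf_{\widehat z}\le2\inf_zPf_z+\frac2n+E\sup_z(Pf_z-2P_nf_z).
\end{equation}

\emph{Covering.} Compare every difference $z_k(X_i)-z_j(X_i)$ with the thresholds $l/n$, for integers $|l|\le n^2$. By Sauer's lemma, at most $N=(3n^3+1)^{dJ^2}$ patterns occur. Take two maps with the same pattern, and let $p,p'$ be their softmax outputs at a sample point. Fix $j$ and recall that $1/p_j=\sum_ke^{z_k-z_j}$. If some $z_k-z_j$ exceeds $n$, then $p_j,p'_j\le e^{-n}$. Otherwise $p_j$ and $p'_j$ agree within the factor $e^{1/n}+Je^{-n}$. The two losses thus differ by $O(1/n)$. So both $\{f_z\}$ and $\{-f_z^2\}$ have uniform $O(1/n)$-covers of size $N$ on the sample.

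\emph{Symmetrization.} Let $g$ range over either class, let $0<c\le1$, and let $\varepsilon_i$ be independent random signs. Write $g_i$ for the value of $g$ at the $i$th observation. Symmetrization with an independent copy of the sample gives
\[
E\sup_g\{(P-P_n)g-c(P+P_n)g^2\}\le2E\sup_g\frac1n\sum_i(\varepsilon_ig_i-cg_i^2)\le\frac{\log N}{cn}+O(1/n).
\]
The last step uses the cover and the bound $E\exp\{2c\sum_i(\varepsilon_ia_i-ca_i^2)\}\le1$, valid for fixed real $a_i$. Since $Pf\ge Pf^2/b$ and $f^4\le f^2$,
\[
Pf-2P_nf\le2\Big\{(P-P_n)f-\frac{(P+P_n)f^2}{6b}\Big\}+\frac1{2b}\Big\{(P_n-P)f^2-\frac{(P+P_n)f^4}3\Big\}.
\]
Hence the last term of \eqref{eq:erm} is $O(d\log n/n)$. For $Q=q^Y$, the first bound now follows from \eqref{eq:GL}, \eqref{eq:key} and \eqref{eq:inf}. For $Q=q(X)$, the second follows from \eqref{eq:bayes}. \qed

\begin{thebibliography}{99}\small
\bibitem[Bartlett et~al.(2019)]{BHLM} Bartlett, P.~L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20.
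\bibitem[Bartlett et~al.(2006)]{BJM} Bartlett, P.~L., Jordan, M.~I., and McAuliffe, J.~D. (2006). Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.}, 101.
\bibitem[Cannings et~al.(2020)]{CFS} Cannings, T.~I., Fan, Y., and Samworth, R.~J. (2020). Classification with imperfect training labels. \emph{Biometrika}, 107.
\bibitem[Englesson and Azizpour(2021)]{EA} Englesson, E. and Azizpour, H. (2021). Generalized Jensen--Shannon divergence loss for learning with noisy labels. \emph{NeurIPS}.
\bibitem[Ghosh et~al.(2017)]{GKS} Ghosh, A., Kumar, H., and Sastry, P.~S. (2017). Robust loss functions under label noise for deep neural networks. \emph{AAAI}.
\bibitem[Hornik(1991)]{Hornik} Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4.
\bibitem[Hu and Ma(2026)]{HM} Hu, P. and Ma, J. (2026). Robust losses from univariate base functions for noisy-label learning. arXiv:2607.16768.
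\bibitem[Jana and Ghosh(2026)]{JG} Jana, S. and Ghosh, A. (2026). rSDNet: Unified robust neural learning against label noise and adversarial attacks. arXiv:2603.17628.
\bibitem[Lemire~Paquin et~al.(2026)]{LP} Lemire Paquin, A., Chaib-Draa, B., and Gigu\`ere, P. (2026). Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347.
\bibitem[Liang et~al.(2015)]{LRS} Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}.
\bibitem[Long and Servedio(2010)]{LS} Long, P.~M. and Servedio, R.~A. (2010). Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78.
\bibitem[Majumdar et~al.(2026)]{Maj} Majumdar, S., Deo, A., Saha, P.~P., and Ghosh, A. (2026). No unique minimizer, no problem: On the consistency of robust neural classifiers. arXiv:2608.08489.
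\bibitem[Mansour et~al.(2023)]{MNW} Mansour, Y., Nock, R., and Williamson, R.~C. (2023). Random classification noise does not defeat all convex potential boosters irrespective of model choice. \emph{ICML}.
\bibitem[Manwani and Sastry(2013)]{MS} Manwani, N. and Sastry, P.~S. (2013). Noise tolerance under risk minimization. \emph{IEEE Trans. Cybernetics}, 43.
\bibitem[Priebe et~al.(2022)]{Priebe} Priebe, C.~E., Huang, N., Villar, S., Mu, C., and Chen, L. (2022). Deep learning is provably robust to symmetric label noise. arXiv:2210.15083.
\bibitem[Simon(1996)]{Simon} Simon, H.~U. (1996). General bounds on the number of examples needed for learning probabilistic concepts. \emph{J. Comput. System Sci.}, 52.
\bibitem[Sukhbaatar et~al.(2015)]{Sukh} Sukhbaatar, S., Bruna, J., Paluri, M., Bourdev, L., and Fergus, R. (2015). Training convolutional networks with noisy labels. \emph{ICLR Workshop}.
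\bibitem[Wang et~al.(2025)]{Wang} Wang, J., Zhou, X., Liu, X., Hu, G., Zhai, D., Jiang, J., and Li, H. (2025). Variation-bounded loss for noise-tolerant learning. arXiv:2511.12143.
\bibitem[Zhang and Sabuncu(2018)]{ZS} Zhang, Z. and Sabuncu, M. (2018). Generalized cross entropy loss for training deep neural networks with noisy labels. \emph{NeurIPS}.
\bibitem[Zhou et~al.(2021)]{Zhou} Zhou, X., Liu, X., Jiang, J., Gao, X., and Ji, X. (2021). Asymmetric loss functions for learning with noisy labels. \emph{ICML}.
\bibitem[Zhu et~al.(2024)]{Zhu} Zhu, Y., Zhang, J., Gangrade, A., and Scott, C. (2024). Label noise: Ignorance is bliss. \emph{NeurIPS}.
\end{thebibliography}
\end{document}
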